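\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\I}{\mathcal I}
\newcommand{\T}{\mathcal T}
\newcommand{\one}{\mathbf 1}
\newcommand{\good}{\one_{\rm good}}
\DeclareMathOperator{\leak}{leak}
\DeclareMathOperator{\tr}{tr}

\title{Counting the Noise Eigenvalues of\\ Regularized Spectral Clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zhang and Rohe showed that trees dangling from a sparse random graph on $N$ nodes give its normalized Laplacian $\Theta(N)$ small eigenvalues. This paper extends their theorem to the regularized Laplacian $L_\tau$ for every $\tau\ge0$. In their model, with high probability, dangling sets of size $g$ create $Ne^{-Cg}$ eigenvalues below $\lambda_*+(1+\tau)^{\log^*g}/(2g-2)$. Here $\lambda_*=1-(1+\tau)^{-1/2}$, and $\log^*$ is the iterated logarithm.

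The second part of the paper shows that for $\tau>0$ this is optimal, iterated logarithm included. In sparse Stochastic Blockmodels, we find $\lambda_j(L_\tau)-\lambda_*$ up to a factor $1+o(1)$ for all $N^\delta\le j=o(N)$. The same formula holds beside an arbitrary dense core. At most one value of $\tau$ is excluded, and we show that the law can change there.
\end{abstract}

\section{Introduction}

On a sparse graph, the leading eigenvectors of the normalized Laplacian tend to describe a few weakly attached nodes. The usual remedy is the regularization of \cite{amini}, which joins every pair of nodes by an edge of weight $\tau/N$. Zhang and Rohe \cite{zr} traced the original failure to the following subgraphs.

\begin{definition}[\cite{zr}]
A set of $g$ nodes is \textbf{$g$-dangling} if it induces a tree and exactly one edge leaves it. We root the tree at the node that carries this edge.
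\end{definition}

Their Theorem 3.4 says that a random graph with a sparse periphery has $\Theta(N)$ such sets in expectation, for fixed $g$. Their Theorem 3.5 turns $Q$ of these sets into $Q/2$ eigenvalues below $1/(g-1)$. This count is for $\tau=0$. For $\tau>0$, they show that small sets no longer have small conductance, but they do not say what becomes of the eigenvalues.

Other work describes several parts of the picture. The regularized Laplacian concentrates around its population version \cite{llv}. Dall'Amico, Couillet and Tremblay \cite{dct} related it to the Bethe Hessian of \cite{skz}. They also identified the level, called $\lambda_*$ here, that should separate signal from noise. Rigorous results on the Bethe Hessian \cite{sz,dm} treat the finitely many informative eigenvalues. For the unregularized combinatorial Laplacian of a sparse Erd\H os--R\'enyi graph, the fraction of eigenvalues in $(0,E]$ is $\exp(-E^{-1/2+o(1)})$; see \cite{kkm} for subcritical graphs and \cite{hmt} for supercritical ones. We know of no earlier count of the eigenvalues just above $\lambda_*$ when $\tau>0$.

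This paper gives that count, in four steps.
\begin{enumerate}
\item[1)] A large, shallow dangling set forces an eigenvalue of $L_\tau$ down nearly to $\lambda_*$ (Fact \ref{fact:tree}).
\item[2)] With high probability there are $Ne^{-Cg}$ dangling sets with $g$ nodes and height at most $\log^*g$, for any $g\le c\log N$ (Theorem \ref{thm:many}). At $\tau=0$ this strengthens the count in \cite{zr}.
\item[3)] For $\tau>0$, no other structure does better by more than a constant factor. In blockmodels, with $t=\log(N/j)$,
\[
\lambda_j(L_\tau)-\lambda_*\sim\frac{\tau}{2(1+\tau)^{3/2}}\,\frac{\psi^{-1}(t)}{t},
\qquad \psi^{-1}(t)\asymp(1+\tau)^{\log^*t},
\]
where $\psi$ comes from an explicit recursion (Theorem \ref{thm:main}). This is the main result.
\item[4)] One value of $\tau$ has to be excluded. If every node has expected degree $1+\tau$, the count follows a power law (Proposition \ref{prop:critical}).
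\end{enumerate}
The paper ends with a short discussion. The proofs are in the Appendix.

\section{Notation}

\paragraph{Graph notation}
The graph $G$ has node set $V=\{1,\dots,N\}$, adjacency matrix $A$, degrees $d_i$ and degree matrix $D$. In a rooted tree, $o$ is the root and $|v|$ is the depth of $v$. We write $X_S$ for the principal submatrix of $X$ on $S$, and $\|X\|_F$ for the Frobenius norm. The coordinate projection onto $S$ is $\one_S$.

\paragraph{Notation for \texttt{Regularized-SC}}
Let $D_\tau=D+\tau I$, let $A_\tau$ have entries $A_{ij}+\tau/N$, and put
\[
L_\tau=I-D_\tau^{-1/2}A_\tau D_\tau^{-1/2},\qquad P=D_\tau^{-1/2}AD_\tau^{-1/2},
\]
with $0^{-1/2}=0$. The eigenvalues of $L_\tau$ are $\lambda_1\le\lambda_2\le\cdots$. The matrix $I-L_\tau-P$ is positive semidefinite and has rank at most one. Hence the number of eigenvalues of $L_\tau$ in $[0,1-z]$ exceeds the number of eigenvalues of $P$ in $[z,1]$ by zero or one. Throughout,
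\[
r=\sqrt{1+\tau},\qquad \lambda_*=1-\frac1r,\qquad c_\tau=\frac{\tau}{2r^3}.
\]

\paragraph{Asymptotic notation}
$\log^*t$ is the number of natural logarithms needed to bring $t$ to at most one. ``With high probability'' (w.h.p.) means with probability tending to one. Constants $c,C>0$ may change from line to line. Powers and inequalities of vectors are coordinatewise.

\section{\texttt{Regularized-SC} and dangling sets}

\subsection{Shallow trees create eigenvalues near $\lambda_*$.}

Suppose $S$ induces a rooted tree, and let $\mathrm{out}(v)$ count the edges from $v$ to $S^c$. For $\xi$ supported on $S$, expanding the squares gives
\begin{equation}\label{eq:squares}
\xi^T(D_\tau-rA)\xi=\tau\xi_o^2+\sum_{v\in S\setminus o}(\xi_{\mathrm{parent}(v)}-r\xi_v)^2+\sum_{v\in S}\mathrm{out}(v)\xi_v^2 .
\end{equation}
In particular, $\|P_S\|\le1/r$. Define
\[
W(S)=\sum_{v\in S}r^{-2|v|},\qquad \leak(S)=\sum_{v\in S}\mathrm{out}(v)\,r^{-2|v|}.
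\]
For $\xi_v=r^{-|v|}$, the form \eqref{eq:squares} equals $\tau+\leak(S)$, and $\xi^TA\xi=2r(W(S)-1)$. Vectors on disjoint, non-adjacent sets are orthogonal for both $A$ and $D_\tau$. The min-max principle then gives the following.

\begin{fact}\label{fact:tree}
Suppose $Q$ disjoint, pairwise non-adjacent sets induce rooted trees, each with
\[
\frac{\tau+\leak(S)}{2r^3(W(S)-1)}\le E.
\]
Then $\lambda_Q(L_\tau)\le\lambda_*+E$.
\end{fact}

The decay of $\xi$ matters. The indicator vector of a large dangling set, which is the test vector in \cite{zr}, only reaches the level $\tau/(2+\tau)$. For $\tau>0$ that level is strictly above $\lambda_*$.

\subsection{There are many shallow dangling sets.}

\begin{theorem}\label{thm:many}
Let edges be independent, with probabilities $p_{ij}$. Suppose there are constants $a,b,\eta>0$ and a set $V_p$ of at least $\eta N$ nodes such that $p_{ij}\le b/N$ whenever $i\in V_p$, and $p_{ij}\ge a/N$ whenever $i,j\in V_p$. Then there are $c,C>0$ such that, for any $2\le g\le c\log N$, the following hold w.h.p.
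\begin{enumerate}
\item[(i)] There are at least $Ne^{-Cg}$ disjoint, pairwise non-adjacent $g$-dangling sets of height at most $\log^*g$.
\item[(ii)] For all $\tau\ge0$, at least $Ne^{-Cg}$ eigenvalues of $L_\tau$ are at most
\[
\lambda_*+\frac{(1+\tau)^{\log^*g}}{2(g-1)}.
\]
\end{enumerate}
If $p_{ij}>(1+\epsilon)/N$ for all pairs, the sets in (i) can be taken inside one component of linear size.
\end{theorem}

The last hypothesis is assumed in \cite[Theorem 3.4]{zr}, so (i) and (ii) need less than that theorem does. They also hold with high probability, allow $g$ to grow, and halve the eigenvalue bound at $\tau=0$.

The height $\log^*g$ comes from a compromise. A star has the largest $W(S)$, but its symmetries make it rarer by a factor of $(g-1)!$. A tree of height $\log^*g$ can already have as few as $e^{Cg}$ symmetries.

\section{The iterated logarithm is exact.}

From here on $\tau>0$ is fixed. An upper bound on the count needs some assumption about the core, which could otherwise contain any trees at all.

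\begin{definition}
In a \textbf{core-periphery blockmodel}, nodes receive independent types from a fixed law $\mu$ with full support on a finite set. Each type is either peripheral or core, and at least one is peripheral. Let $V_p$ be the set of nodes of peripheral type. Given the types, each pair with an endpoint in $V_p$ is joined independently with probability $\kappa_{xy}/N$. Here $x,y$ are the two types and $0<a\le\kappa_{xy}=\kappa_{yx}\le b$. Edges inside the core are arbitrary, except that every core node has degree at least a given number $d_{\min}\ge\log^4N$.
\end{definition}

With no core types, this is the usual sparse Stochastic Blockmodel. In that case set $d_{\min}=\infty$, and let $d$ be the Perron eigenvalue of the matrix $K_{xy}=\kappa_{xy}\mu_y$.

\begin{assumption}\label{ass}
Either there is a core type, or $d\ne1+\tau$.
\end{assumption}

This assumption is in force except in Proposition \ref{prop:critical}. It allows the common choice $\tau=d$.

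Let $\T$ be the branching tree in which a peripheral node of type $x$ has a Poisson$(K_{xy})$ number of children of each type $y$, and core nodes have no children. Put $W=\sum_{v\in\T}r^{-2|v|}$ if $\T$ has no core node, and $W=\infty$ otherwise. For a peripheral root type $x$ and $\theta\ge0$, define
\[
f_x(\theta)=\E_x[e^{\theta W};W<\infty],\qquad \psi(\theta)=\log\max_xf_x(\theta).
\]
Splitting $\T$ at the root gives
\begin{equation}\label{eq:f}
f(\theta)=e^\theta\,\Phi\big(f(\theta/r^2)\big),\qquad
\Phi(f)_x=\exp\Big(\sum_{y\text{ peripheral}}K_{xy}f_y-\sum_{y}K_{xy}\Big).
\end{equation}
For an Erd\H os--R\'enyi graph this reads $\psi(\theta)=\theta+d\,(e^{\psi(\theta/(1+\tau))}-1)$.

\begin{proposition}\label{prop:psi}
The function $\psi$ is finite, continuous and strictly increasing, and $\log\psi(r^2\theta)=\psi(\theta)+O(1)$ as $\theta\to\infty$. As $t\to\infty$, we have $\psi^{-1}(t)\asymp(1+\tau)^{\log^*t}$, and $\psi^{-1}(t^c)\sim\psi^{-1}(t)$ for every $c>0$.
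\end{proposition}

\begin{theorem}\label{thm:main}
Consider a core-periphery blockmodel under Assumption \ref{ass}, and fix $\delta>0$. Let $j=j_N$ satisfy $N^\delta\le j=o(N)$ and $N/d_{\min}=o(j)$. With $t=\log(N/j)$,
\[
\frac{t}{\psi^{-1}(t)}\,\big(\lambda_j(L_\tau)-\lambda_*\big)\longrightarrow\frac{\tau}{2(1+\tau)^{3/2}}\qquad\text{in probability.}
\]
\end{theorem}

Taking $j=\lceil Ne^{-Cg}\rceil$ with $g\to\infty$ shows that the distance from $\lambda_*$ in Theorem \ref{thm:many}(ii) is optimal up to a constant factor.

Theorem \ref{thm:main} follows from three propositions about the rate
\[
\I(E)=\frac{c_\tau\,\psi^{-1}(1/E)}{E}.
\]
The first one constructs eigenvalues.

\begin{proposition}\label{prop:lower}
Fix $\epsilon,\delta>0$. Let $E\to0$ with $E\log N\to\infty$, and suppose $Ne^{-(1+\epsilon)\I(E)}\ge N^\delta$. Then w.h.p. at least $Ne^{-(1+\epsilon)\I(E)}$ eigenvalues of $L_\tau$ are at most $\lambda_*+E$.
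\end{proposition}

The second one rules out cheaper trees. Let $\T_n$ be the set of peripheral nodes of $\T$ with depth at most $n$. In $P_{\T_n}$, the degrees are those of $\T$.

\begin{proposition}\label{prop:tree}
As $E\to0$, uniformly in $n$ and in the root type,
\[
\Prob\big(\|P_{\T_n}\|\ge1/r-E\big)\le(1+b)^n\,e^{-(1-o(1))\I(E)}.
\]
\end{proposition}

The third one passes from the tree to the graph, where eigenvectors need not be localized.

\begin{proposition}\label{prop:upper}
Fix $\epsilon>0$, and let $E\to0$ with $E\log N\to\infty$. For large $N$, the expected number of eigenvalues of $P_{V_p}$ in $[1/r-E,1]$ is at most $C^{1/E}\big(1+Ne^{-(1-\epsilon)\I(E)}\big)$.
\end{proposition}

Finally, Assumption \ref{ass} cannot be dropped.

\begin{proposition}\label{prop:critical}
Suppose there is no core and every row of $K$ sums to $d=1+\tau$. Then the limiting eigenvalue distribution of $L_\tau$ gives $[0,\lambda_*+E]$ a mass asymptotic to $\frac{2}{3\pi}(E/c_\tau)^{3/2}$ as $E\to0$.
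\end{proposition}

\section{Discussion}

Regularization moves the accumulation of noise eigenvalues from $0$ to $\lambda_*$. Any eigenvalue that stays a fixed distance above $\lambda_*$ is still preceded by $\Theta(N)$ others, which is the obstruction that \cite{zr} found at $\tau=0$. The extremal trees are different, however. The bounds in \cite{kkm,hmt} reflect long, thin trees. Here the trees are hubs surrounded by about $\log^*(1/E)$ atypical generations. By comparison, the degree of a hub alone fixes the top of the adjacency spectrum to first order \cite{hm}.

The results have three limits. Theorem \ref{thm:main} does not locate the first $N^{o(1)}$ eigenvalues, which include any informative outliers. Optimality is claimed only for $\tau>0$. The excluded value of $\tau$ is treated only for equal expected degrees.

\section{Appendix}

\subsection{Proof of Theorem \ref{thm:many}}

\begin{lemma}\label{lem:shape}
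For each $g\ge2$ there is a rooted tree $T_g$ with $g$ nodes, height at most $\log^*g$, and at most $e^{Cg}$ automorphisms.
\end{lemma}

The lemma is proved after the theorem.

\begin{proof}[Proof of Theorem \ref{thm:many}]
Split $V_p$ into two sets $U,U'$ of linear size. Let $X$ count the $g$-dangling subsets of $U$ that have shape $T_g$ and whose outgoing edge ends in $U'$. These sets are components of the graph induced on $U$, so they are disjoint and non-adjacent. For $g\le\log N$,
\[
\E X\ge\frac{(|U|-g)^g}{|\mathrm{Aut}(T_g)|}\,|U'|\Big(\frac aN\Big)^g\Big(1-\frac bN\Big)^{gN}\ge Ne^{-C_1g}.
\]
The count $X$ depends only on pairs that meet $U$, and changing one pair changes it by at most two. The Efron--Stein inequality gives $\mathrm{Var}\,X\le4bN$. If $g\le(\log N)/(4C_1)$, then $X\ge\E X/2$ w.h.p. by Chebyshev's inequality. This proves (i).

Each of these sets has $\leak(S)=1$ and $W(S)-1\ge(g-1)r^{-2\log^*g}$. So Fact \ref{fact:tree} gives (ii).

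For the last claim, take $|U|/N$ to be a constant so small that the graph on $V\setminus U$ still dominates a supercritical Erd\H os--R\'enyi graph. Condition on that graph, let $U'$ be its largest component, and repeat the argument.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:shape}]
For $g\le e^{30}$, take a star. For larger $g$, put $k=\lceil\log^2g\rceil$. Join a new root to $\lfloor(g-1)/k\rfloor$ copies of $T_k$ and to fewer than $k$ single nodes. Then $s(g)=g^{-1}\log|\mathrm{Aut}(T_g)|$ satisfies
\[
s(g)\le s(k)+\frac{\log g}{k}+\frac{k\log k}{g}\le s(k)+\frac2{\log g}.
\]
Since $\log k\le\frac12\log g$, these increments have a bounded sum.

For the height, let $t_0=g$ and $t_{i+1}=\log t_i$. As long as $t_i\ge10$, the size after $i$ steps of the recursion is at most $t_i^3$, because $9t^2+1\le t^3$ for $t\ge10$. At the last such $i$ we have $t_i^3<e^{30}$. The height is therefore at most $i+1\le\log^*g$.
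\end{proof}

\subsection{Proof of Proposition \ref{prop:psi}}

\begin{proof}
We first choose positive vectors $\alpha(\theta)$ such that
\begin{equation}\label{eq:barrier}
e^{2\theta}\,\Phi\big(\alpha(\theta)^{1/r^2}\big)\le\alpha(\theta)\qquad\text{for all small }\theta>0.
\end{equation}
If there is a core, take $\alpha=1$; this works because $\Phi(1)<1$. Otherwise let $K\varphi=d\varphi$ with $\varphi>0$, so that $\log\Phi(e^{s\varphi/r^2})=sd\varphi/r^2+O(s^2)$. If $d>r^2$, take $\alpha=e^{-c\varphi}$ with $c$ small. If $d<r^2$, take $\alpha(\theta)=e^{C\theta\varphi}$ with $C$ large. In every case $\alpha(\theta/r^2)\le\alpha(\theta)^{1/r^2}$ and $\alpha(\theta)^2\le\alpha(2\theta)$.

Let $X_k(\theta)=0$ if $\T$ has a core node of depth at most $k$. Otherwise let
\[
X_k(\theta)=\exp\Big(\theta\sum_{|v|<k}r^{-2|v|}\Big)\prod_{|v|=k}\alpha_{\mathrm{type}(v)}(\theta r^{-2k}).
\]
As vectors indexed by the root type,
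\begin{equation}\label{eq:X}
\E X_0(\theta)=\alpha(\theta),\qquad \E X_{k+1}(\theta)=e^\theta\,\Phi\big(\E X_k(\theta/r^2)\big).
\end{equation}
By \eqref{eq:barrier} and the monotonicity of $\Phi$, the sequence $\E X_k(\theta)$ is nonincreasing once $\theta r^{-2k}$ is small. Since $X_k(\theta)^2\le X_k(2\theta)$, the $X_k(\theta)$ are bounded in $L^2$.

They converge almost surely to $e^{\theta W}\one\{W<\infty\}$. To see this, let $Z_k$ be the size of generation $k$.
\begin{itemize}
\item If there is a core, then almost surely $\T$ is finite or contains a core node.
\item If $d<r^2$, then $\E W<\infty$, and so $r^{-2k}Z_k\to0$.
\item If $d>r^2$, then on survival $Z_k/d^k$ has a positive finite limit \cite{ks}. There $W=\infty$ and $\sum_{i<k}r^{-2i}Z_i=o(Z_k)$, so $X_k\to0$.
\end{itemize}
Therefore
\begin{equation}\label{eq:Xlimit}
\E X_k(\theta)\to f(\theta)<\infty.
\end{equation}

It follows that $\psi$ is finite and continuous. Since $W\ge1$, the function $\psi(\theta)-\theta$ is nondecreasing. All entries of $K$ are positive, so \eqref{eq:f} gives $\psi(r^2\theta)\asymp e^{\psi(\theta)}$. Iterating gives $\log^*\psi(r^{2k})=k+O(1)$, which is the stated order of $\psi^{-1}$.

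Applying the relation twice gives $\log\log\psi(\theta)=\psi(\theta/r^4)+O(1)$. Multiplying $\theta$ by $1+\epsilon$ thus raises $\log\log\psi(\theta)$ by an amount that tends to infinity. Replacing $t$ by $t^c$ changes $\log\log t$ by a constant. Hence $\psi^{-1}(t^c)\sim\psi^{-1}(t)$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:lower}}

We use the standard comparison of $G$ with $\T$. Explore breadth first from a peripheral node, reveal types only on discovery, and never expand a core node. Compare the binomial and Poisson probabilities at each step. A given typed tree with $k=O(\sqrt N)$ nodes then appears with $1+O(k^2/N)$ times its probability under $\T$. The same holds for two explorations that produce disjoint trees. The size of the first $n$ generations of $\T$ has second moment at most $C^n$. So one or two explorations of depth $n$ can be coupled to independent copies of $\T$ with error $C^n/N$.

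From now on, distances and balls are taken in the graph induced on $V_p$.

\begin{proof}
Put $M=(1+\epsilon/2)c_\tau/E$. Choose $r_0\in(1,r)$, with $r_0^2>d$ if there is no core and $d<r^2$. Define $W_0\ge W$ like $W$, with $r_0$ in place of $r$. By the previous proof, $W_0$ and $W$ are almost surely finite together, and $\E[e^{W_0};W<\infty]<\infty$.

\emph{Step 1: a tilted tree.}
Let $\theta=\psi^{-1}(2\log M)$, and choose a type $y$ with $f_y(\theta)=M^2$. By Proposition \ref{prop:psi}, $r^2\theta\sim\psi^{-1}(M)$, and $\psi(r\theta)\le M^{1/4}$ for large $M$. Let $\mathbb Q$ have density $M^{-2}e^{\theta W}\one\{W<\infty\}$ with respect to $\Prob_y$. H\"older's inequality gives
\[
\mathbb Q(W_0>\sqrt M)\le f_y(r\theta)^{1/r}\,\Prob_y(\sqrt M<W_0<\infty)^{1-1/r}\le e^{-c\sqrt M}.
\]
Draw trees independently from $\mathbb Q$ until their values of $W$ sum to at least $r^2M$. This takes at most $r^2M+1$ draws. With probability at least $1/2$, every draw has $W_0\le\sqrt M$, and then the sum is at most $r^2M+\sqrt M$.

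A root of type $x$ has exactly $k$ children, all of type $y$, with probability at least $e^{-b}K_{xy}^k/k!$. Also $(K_{xy}M^2)^k\ge k!$ for $k\le r^2M+1$. Use the drawn trees as the subtrees of these children, undo the tilt, and sum over $k$. This gives
\begin{equation}\label{eq:tilt}
\Prob_x(W\ge M,\ W_0\le M^2)\ge\tfrac12e^{-b}e^{-\theta(r^2M+\sqrt M)}=e^{-(1+\epsilon/2+o(1))\I(E)}.
\end{equation}
On this event, take $S=\T_n$ with $n=\lceil C\log M\rceil$ and $C$ large. Since $W_0\le M^2$, we have $W(S)\ge M-1$ and $\leak(S)\le1/M$. Moreover, the tree up to depth $n+1$ has at most $M^2r_0^{2n+2}=M^{O(1)}$ nodes, none of them in the core. For large $M$, such an $S$ satisfies the inequality in Fact \ref{fact:tree}.

\emph{Step 2: many copies in $G$.}
Call a node a center if its exploration to depth $n+1$ is a tree with the properties just listed. Let $X$ count the centers. By \eqref{eq:tilt}, $\E X\ge Ne^{-(1+\epsilon/2+o(1))\I(E)}\ge N^\delta$.

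Let $Y$ count ordered pairs of centers, possibly equal, at distance at most $2n+2$. Given the exploration of one center, every unexplored edge has probability at most $b/N$. Thus $\E Y\le M^{O(1)}\E X$. More distant centers have disjoint explorations, so $\E X^2\le(1+o(1))(\E X)^2+\E Y$.

Because $M=o(\log N)$, it follows that w.h.p. $X\ge\E X/2$ and $Y\le M^{O(1)}\E X$. By Tur\'an's theorem, at least $X^2/Y\ge M^{-O(1)}\E X$ centers are at pairwise distance more than $2n+2$. Since $\log M=o(\I(E))$, Fact \ref{fact:tree} completes the proof.
\end{proof}

\subsection{Proof of Proposition \ref{prop:tree}}

\begin{proof}
Put $\rho=(1/r-E)^{-1}$ and $m=\rho^2-r^2\sim2r^3E$. We have $\|P_{\T_n}\|<1/\rho$ exactly when $D_\tau-\rho A$ is positive definite on $\T_n$. We test this by Gaussian elimination from the leaves, as in \cite{jt}.

Fix $\epsilon\in(0,1)$, and let $U_*=(1-\epsilon)\tau$. For $v\in\T_n$, define recursively
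\begin{equation}\label{eq:U}
U_v=m+\sum_{w\text{ child of }v}\gamma_w,\qquad
\gamma(U)=\frac{\min(U,U_*)}{\rho^2-\min(U,U_*)},
\end{equation}
where $\gamma_w=\gamma(U_w)$ for $w\in\T_n$ and $\gamma_w=-1$ otherwise. The pivot at $v$ is $d_v+\tau-\rho^2\sum_w1/\mathrm{pivot}(w)$, summed over its children in $\T_n$. Suppose every $U_v\le U_*$. By induction, the pivot is then $\rho^2-U_v$ for $v\neq o$ and $\rho^2-1-U_o$ at the root, and all of these are positive. Since $\E|\T_n|\le(1+b)^n$, it remains to bound $\Prob_x(U_o>U_*)$ uniformly in $x$ and $n$.

\emph{Step 1: the recursion is almost linear.}
Fix $\theta_0>0$. For small $m$, all real $U$, and $\theta_0\le\theta\le\log(1/m)$,
\[
e^{\theta\gamma(U)/m}\le(1+m^{1/4})\,e^{\theta U/(r^2m)}+e^{-m^{-1/4}}\big(1+e^{\theta U/m}\big).
\]
There are three cases. If $|U|\le m^{2/3}$, then $\gamma(U)=U/r^2+O(m^{4/3})$. If $U<-m^{2/3}$, then $\gamma(U)\le-cm^{2/3}$. If $U>m^{2/3}$, then $\gamma(U)\le U/(1+\epsilon\tau)\le U-cm^{2/3}$.

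Let $F_n(\theta)_x=\E_xe^{\theta U_o/m}$, computed on $\T_n$, and let $F_{-1}=0$. Children outside $\T_n$ contribute the factor $e^{-\theta/m}=o(1)$. The Poisson generating function therefore gives
\begin{equation}\label{eq:F}
F_{n+1}(\theta)\le e^{\theta+o(1)}\,\Phi\big(F_n(\theta/r^2)\big)
\quad\text{if }F_n(\theta/r^2)\le m^{-1/5}\text{ and }F_n(\theta)\le e^{m^{-1/5}}.
\end{equation}
Here $o(1)$ refers to $m\to0$. It is uniform in $n$ and in the stated range of $\theta$.

\emph{Step 2: bounded $\theta$.}
Jensen's inequality gives $F_n(\theta/r^2)\le F_n(\theta)^{1/r^2}$. Fix a small $\theta$. By \eqref{eq:barrier}, \eqref{eq:F} and induction on $n$, we get $F_n(\theta)\le\alpha(\theta)$ for all $n$, once $m$ is small.

Now fix any $\theta>0$ and a large $k$. Start from this bound at $\theta r^{-2k}$, and apply \eqref{eq:F} successively at $\theta r^{-2k+2},\dots,\theta$. At each of these values, induction on $n$ supplies the side conditions. By \eqref{eq:X}, the result is $\sup_nF_n(\theta)\le\E X_k(\theta)+o(1)$. By \eqref{eq:Xlimit}, $\sup_nF_n(\theta)\le f(\theta)+o(1)$.

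Each $F_n$ is convex, and $f$ is strictly increasing. Applying the last bound on a fine finite grid gives, for small $m$ and all $n$,
\begin{equation}\label{eq:Ff}
F_n(\theta)\le f\big((1+\epsilon)\theta\big)
\end{equation}
on $1\le\theta\le r^2$.

\emph{Step 3: growing $\theta$.}
Let $\theta_1=\psi^{-1}(m^{-1/6})/(1+\epsilon)$, which is $o(\log(1/m))$. We extend \eqref{eq:Ff} to $[1,\theta_1]$ by induction on $n$. For $r^2\le\theta\le\theta_1$, the induction hypothesis and Proposition \ref{prop:psi} give $F_n(\theta)\le e^{m^{-1/6}}$ and $F_n(\theta/r^2)=O(m^{-1/6})$. So \eqref{eq:F} applies. Its $o(1)$ term is at most $\epsilon\theta$, and \eqref{eq:f} closes the induction.

Markov's inequality now gives
\[
\Prob_x(U_o>U_*)\le\exp\Big(m^{-1/6}-\frac{(1-\epsilon)\tau\theta_1}{m}\Big)
=\exp\Big(-\Big(\frac{1-\epsilon}{1+\epsilon}-o(1)\Big)\I(E)\Big).
\]
Since $\epsilon$ is arbitrary, the proof is complete.
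\end{proof}

\subsection{Proof of Proposition \ref{prop:upper}}

We remove a ball around a random node and express the spectral weight of that node through the eigenvectors of the remaining graph. Those eigenvectors do not depend on where the ball was attached. The idea comes from the cavity method for eigenvectors \cite{kt} and from resampling the boundary of a ball \cite{bhy}.

\begin{proof}
In this proof $P$ means $P_{V_p}$, and $n(\sigma)$ is its expected number of eigenvalues in $[\sigma,1]$. We prove the bound with $4\epsilon$ in place of $\epsilon$, for small $\epsilon$. Set
\[
M=1/E,\quad z_0=1/r-E,\quad h=\epsilon E,\quad s=h/M^2,\quad R=\lceil M\rceil,\quad \ell=\lceil M^{1/4}\rceil,\quad\omega=e^{-M^{1/3}}.
\]
The symbol $\Gamma$ stands for factors of size $\exp(O(M^{1/4}\log M))$, so $\Gamma\omega\to0$.

Let $v$ be a uniform node. All expectations below are restricted to the event $v\in V_p$. Let $B_k$ be the ball of radius $k$ around $v$, and let $T=B_{2R}$. Call $v$ \emph{good} if $T$ induces a tree, its nodes have degrees at most $M^2$, and $\|P_T\|\le z_0-3h$. Note that $M=o(\log N)$, $\I(E)/M\to\infty$ and $\I(E)=o(M^2)$. Proposition \ref{prop:tree}, the Poisson tail bound and the coupling give
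\begin{equation}\label{eq:bad}
\Prob(\text{bad})\le C^M\big(N^{-1}+e^{-(1-4\epsilon)\I(E)}\big)\le e^{-M}.
\end{equation}
We will show that, uniformly for $z_0-h+s\le\sigma\le z_0$,
\begin{equation}\label{eq:contract}
n(\sigma)\le\tfrac12n(\sigma-s)+C^M\big(1+N\,\Prob(\text{bad})\big).
\end{equation}
Iterating this $\lfloor M^2\rfloor$ times from $\sigma=z_0$, and using $n\le N$, proves the proposition.

\emph{Step 1: decay of the Green function.}
For good $v$ and $z\in[z_0-h,1]$, let $u_z=(z-P_T)^{-1}e_v$, extended by zero. Its expansion in walks shows that $u_z\ge0$ and that $u_z$ decreases in $z$. Also $\|u_z\|\le1/h$. Write $u=u_{z_0-h}$, and let $H$ be the spectral projection of $P$ onto $(z_0-2h,1]$.

As in \cite{dms}, use a rescaled Chebyshev polynomial $q$ of degree $R$. It satisfies $|q|\le2e^{-R\sqrt h}$ on $[-z_0+3h,z_0-3h]$ and $q\ge1$ on $[z_0-2h,1]$. For $\xi$ supported on $B_R$ we have $q(P)\xi=q(P_T)\xi$. Hence
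\begin{equation}\label{eq:H}
\|H\one_{B_R}\|\le2e^{-R\sqrt h}.
\end{equation}
The function $x\mapsto(1-q(x)/q(z))/(z-x)$ is a polynomial of degree $R-1$. So $u_z$ is within $2e^{-R\sqrt h}/h$ of a vector supported on $B_{R-1}$. It follows that $\|Hu_z\|$ and $\|(z-P)u_z-e_v\|$ are both at most $\omega^2$. With the inverse taken on the range of $I-H$, this gives
\begin{equation}\label{eq:green}
\|u_z-(z-P)^{-1}(I-H)e_v\|\le\omega.
\end{equation}

By Proposition \ref{prop:tree} and the coupling, $\|P_{B_\ell}\|\le1/r-1/\ell$ except with probability $e^{-\ell}$. On that event, repeat the polynomial argument with degree $\ell$ and gap $1/(2\ell)$. It bounds the norm of $u$ outside $B_{\ell-1}$ by $2e^{-\sqrt{\ell/2}}/h$. Therefore
\begin{equation}\label{eq:Y}
Y=\good\sum_{|i|=\ell}u(i)^2\qquad\text{satisfies}\qquad\E Y\le e^{-\sqrt\ell}.
\end{equation}

\emph{Step 2: removing the ball.}
Let $G'$ be $G$ without the edges that meet $B_\ell$. Let $P'$ be the corresponding matrix, formed with the degrees of $G'$. The difference $\Delta=P-P'$ has norm at most two and is supported on $B\times B$, where $B=B_{\ell+2}$. Let $\Pi$ be the spectral projection of $P$ onto $[\sigma,1]$, and let $\Pi'$ be that of $P'$ onto $[\sigma-s,1]$. Then $n(\sigma)=N\,\E\|\Pi e_v\|^2$. Let $\nu$ count the eigenvalues of $P$ in $[\sigma-s,1]$. Since $\Delta$ has rank at most $2|B_{\ell+1}|$,
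\begin{equation}\label{eq:rank}
\tr\Pi'\le\nu+2|B_{\ell+1}|.
\end{equation}

Let $v$ be good. Writing $\Delta$ in the two eigenbases gives $\|\Pi(I-\Pi')\|_F\le\|\Pi\Delta\|_F/s$. Since $\Pi=\Pi H$, \eqref{eq:H} yields
\begin{equation}\label{eq:split}
\|\Pi e_v\|\le\|\Pi'He_v\|+\omega\|\Pi\one_B\|_F.
\end{equation}
Suppose $P'\xi=z\xi$ with $z\ge\sigma-s$. Then $\xi$ vanishes on $B_\ell$, and $\xi^T(z-P)=-\xi^T\Delta$. By \eqref{eq:green},
\[
\langle\xi,He_v\rangle=\langle\xi,\Delta(z-P)^{-1}(I-H)e_v\rangle=\langle\xi,\Delta u_z\rangle+O(\omega\|\one_B\xi\|).
\]
Let $\Lambda$ be diagonal, with $\Lambda_w^2=(d_w-1+\tau)/(d_w+\tau)$ at depth $\ell+1$ and $\Lambda_w=1$ elsewhere. On the complement of $B_\ell$ we have $P=\Lambda P'\Lambda$. At depth $\ell+1$ we have $Pu_z=zu_z$. Split $\xi=\Lambda^{-1}\xi+(I-\Lambda^{-1})\xi$ in $\langle\xi,Pu_z\rangle$, and use one of these identities on each part. The result is
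\begin{equation}\label{eq:c}
\langle\xi,\Delta u_z\rangle=\sum_{|w|=\ell+1}c_w(z)\xi_w,\qquad
c_w(z)=z(\Lambda_w-\Lambda_w^{-1})u_z(w)+\Lambda_w^{-1}P_{wi}u_z(i),
\end{equation}
where $i$ is the parent of $w$. Since $0\le P_{wi}u_z(i)\le zu_z(w)$, we have $|c_w(z)|\le Cu(w)$. Moreover, $c_w$ is $Ch^{-2}$-Lipschitz in $z$.

Divide $[\sigma-s,1]$ into at most $1/\omega$ intervals $J$ of length at most $\omega$. Choose $z_J\in J$, and let $\Pi'_J$ be the spectral projection of $P'$ onto $J$. Take any numbers $\bar c_{w,J}=c_w(z_J)+O(\Gamma\omega)$. Summing over an eigenbasis of $P'$, \eqref{eq:split} and \eqref{eq:c} give
\begin{equation}\label{eq:main}
\|\Pi e_v\|^2\le C\sum_J\Big\|\sum_w\bar c_{w,J}\Pi'_Je_w\Big\|^2+\Gamma\omega^2\big(\|\Pi\one_B\|_F^2+\|\Pi'\one_B\|_F^2\big).
\end{equation}

\emph{Step 3: the error term.}
Call an edge a boundary edge if it joins a node of depth $\ell$ to a node outside $B_\ell$, of any type. Let $\mathcal F$ record $v$, all types, and all edges meeting $V_p$ other than boundary edges. It determines $B_\ell$ and $P'$. Given $\mathcal F$, boundary edges appear independently, with probabilities in $[a/N,b/N]$. We may assume $|B_\ell|\le M^{2\ell+2}$, since otherwise $v$ is bad.

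Any node lies within distance $\ell+2$ of at most $\Gamma$ good nodes. Hence $\E[\good\|\Pi\one_B\|_F^2]\le\Gamma n(\sigma)/N$. Given $\mathcal F$, a node outside $B_\ell$ with degree at most $M^2$ in $G'$ belongs to $B$ with probability at most $\Gamma/N$. By \eqref{eq:rank}, $\E[\good\|\Pi'\one_B\|_F^2]\le\Gamma(n(\sigma-s)+\Gamma)/N$. On the good event, the last term of \eqref{eq:main} therefore has expectation at most $(o(1)\,n(\sigma-s)+1)/N$.

\emph{Step 4: the cross terms.}
Fix $J$. For a peripheral node $w\notin B_\ell$, let $T_w$ be its ball of radius $2R-\ell-1$ in $G'$, with the degree of $w$ raised by one. If $v$ is good and $|w|=\ell+1$, this is the subtree of $T$ below $w$, with the correct degrees.

Color every node outside $B_\ell$ by its type. If $w$ is peripheral, $\|P_{T_w}\|\le z_0-3h$, and $w$ has degree at most $M^2$ in $G'$, add to its color that degree and $\lfloor t_w/\omega\rfloor$, where
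\[
t_w=\big[(z_J-P_{T_w})^{-1}\big]_{ww}\in[1,1/h].
\]
The coloring is determined by $\mathcal F$ and uses at most $\Gamma/\omega$ colors.

The \emph{pattern} lists the number of boundary edges from each node of depth $\ell$ to each color class. Given $\mathcal F$ and the pattern, the corresponding sets of endpoints are independent uniform subsets of their classes. List each subset in uniformly random order, so that every boundary edge has a position. For each pattern that has a good realization, fix one such realization. Let $\bar c_{w,J}$ be its coefficient $c(z_J)$ at the position of the edge to $w$. Put $\bar c=0$ at core nodes and for all other patterns.

This choice is allowed in \eqref{eq:main}. Indeed, for good $v$, the restriction of $u_{z_J}$ to $B_{\ell+1}$ is a column of the inverse of a Schur complement. That complement is $z_J-P_{B_{\ell+1}}$ with the diagonal entries at depth $\ell+1$ replaced by $1/t_w$, and its inverse has norm at most $1/h$. For two good realizations of one pattern, these complements differ by at most $\omega$ in norm. So their coefficients differ by $O(\omega/h^2)$.

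Now drop the indicator of the good event from the first term of \eqref{eq:main}, and expand the square. Take two distinct positions, with classes $\chi,\chi'$. Since $\Pi'_J$ is a projection,
\[
\big|\E[(\Pi'_J)_{ww'}\mid\mathcal F,\text{pattern}]\big|\le\frac{2}{\sqrt{|\chi||\chi'|}}\le\frac1{|\chi|}+\frac1{|\chi'|}.
\]
The factor two covers sampling without replacement from one class. If $\bar c\neq0$, there are at most $\Gamma$ positions, and $|\bar c|\le C/h$. Given $\mathcal F$, the expected number of boundary edges into $\chi$ is at most $\Gamma|\chi|/N$. Summing over colors and over $J$, the cross terms contribute at most $\Gamma/(\omega^2N)\le C^M/N$.

\emph{Step 5: the diagonal terms.}
Since $\sum_J(\Pi'_J)_{ww}=\Pi'_{ww}\le1$, the diagonal terms sum to at most $\Gamma$ on the bad event. On the good event, up to an error covered by Step 3, their expectation is at most a constant times
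\[
Z=\E\Big[\good\sum_{|w|=\ell+1}u(w)^2\,\Pi'_{ww}\Big].
\]
We separate the two factors by moving one edge. Let $i$ be the parent of $w$, and let $\hat u$ be defined like $u$, with $P_{T\setminus T_w}$ in place of $P_T$. Splitting walks at their first visit to $w$ gives $u(w)\le\hat u(i)/h$.

Replace the edge $iw$ by an absent boundary edge $i\tilde w$. There are at least $N/2$ choices for $\tilde w$. The move leaves $\mathcal F$ and the degrees in $B_\ell$ unchanged, and it changes the conditional probability of the configuration by a bounded factor. If $v$ is still good, then $P_{T\setminus T_w}$ is a principal submatrix of the new $P_T$, so $\hat u(i)$ is at most the new $u(i)$. If $v$ has become bad, we use $u(w)\le1/h$.

Average over $\tilde w$, take the new configuration as the variable, and then sum over $w$. With \eqref{eq:rank}, this gives
\[
Z\le\frac CN\,\E[(\nu+\Gamma)\tilde Y],\qquad\tilde Y=h^{-2}\big(M^2Y+\Gamma\one_{\rm bad}\big).
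\]
By \eqref{eq:bad} and \eqref{eq:Y}, $\E\tilde Y=o(1)$. Also $\tilde Y\le\Gamma$, and $\tilde Y$ is determined by the exploration to depth $2R+1$. Let $\bar Y$ be its average over $v$, with value zero at core nodes. The coupling of two explorations gives $\mathrm{Var}\,\bar Y\le C^M/N$. The count $\nu$ is at most $N$ and does not depend on $v$. By Chebyshev's inequality,
\[
\E[\nu\tilde Y]=\E[\nu\bar Y]\le(\E\tilde Y+1/M)\,\E\nu+N\Gamma M^2\,\mathrm{Var}\,\bar Y\le o(1)\,n(\sigma-s)+C^M.
\]
Adding Steps 3--5, and using $\|\Pi e_v\|\le1$ on the bad event, proves \eqref{eq:contract}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

\begin{proof}
Let $E_*=c_\tau\psi^{-1}(t)/t$. Since $t\to\infty$, Proposition \ref{prop:psi} gives $E_*\to0$ and $1/E_*=o(t)=o(\log N)$. It also gives $\I(cE_*)\sim t/c$ for every fixed $c>0$. Fix a small $\epsilon>0$.

For $E=(1+2\epsilon)E_*$, we have $Ne^{-(1+\epsilon)\I(E)}\ge j$ for large $N$. By Proposition \ref{prop:lower}, $\lambda_j\le\lambda_*+E$ w.h.p.

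For $E=(1-2\epsilon)E_*$, the bound in Proposition \ref{prop:upper} is at most $e^{o(t)}(1+Ne^{-(1+\epsilon/2)t})=o(j)$. The core block of $P$ has squared Frobenius norm at most $N/d_{\min}$, so it also has $o(j)$ eigenvalues in $[1/r-E,1]$. W.h.p. every core node has at most $\log N$ peripheral neighbors. By Cauchy--Schwarz, the block of $P$ between the core and the periphery then has norm at most $(\log N/d_{\min})^{1/2}=o(E_*)$. Markov's and Weyl's inequalities give $\lambda_j\ge\lambda_*+(1-3\epsilon)E_*$ w.h.p.
\end{proof}

\subsection{Proof of Proposition \ref{prop:critical}}

\begin{proof}
Here $\T$ is a Poisson$(d)$ tree, with $d=r^2$. By the coupling and the method of moments, the eigenvalue distribution of $1/r-P$ converges in probability to the expected spectral measure $\nu$ of the same operator at the root of $\T$. By \eqref{eq:squares}, $\nu$ is supported on $[0,\infty)$. We need the asymptotics of $\nu[0,E]$.

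For small $x>0$, put $\rho=(1/r+x)^{-1}$ and $m=r^2-\rho^2\sim2r^3x$. Eliminate from the leaves as in \eqref{eq:U}, now without a cap, and take the monotone limit $n\to\infty$. This gives
\[
\int\frac{\nu(dE)}{E+x}=\E\,\frac{\rho\,(k+\tau)}{\tau+\sum_{i\le k}\beta_i},\qquad
\beta=\frac{S}{\rho^2+S},\qquad S=m+\sum_{i\le k}\beta_i .
\]
Here $k$ is Poisson$(d)$, and the $\beta_i\in[0,1]$ are independent copies of $\beta$.

Taking expectations in $\rho^2\beta+S\beta=S$ gives $\E[S\beta]=m(1+\E\beta)$. Hence $\E\beta^2=O(m)$ and $\E S=O(\sqrt m)$. Next,
\[
\E S^3=(\E S)^3+3d\,\E S\,\E\beta^2+d\,\E\beta^3 .
\]
Since $\beta\le S/\rho^2$ and $d/\rho^6\to d^{-2}<1$, this gives $\E S^3=O(m^{3/2})$. Using $\beta=S/\rho^2+O(S^2)$, we obtain $\E S^2\sim dm$ and $d\,\E\beta^2\sim m$. Therefore $(\E S)^2=\E S^2-d\,\E\beta^2\sim\tau m$.

It follows that $\E[(k+\tau)\sum_i\beta_i]=(d+1+\tau)\,d\,\E\beta\sim2r^2\sqrt{\tau m}$, while $\E[(k+\tau)(\sum_i\beta_i)^2]=O(m)$. Expanding the fraction,
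\[
\int\frac{\nu(dE)}{E+x}=\frac{r(d+\tau)}{\tau}-(1+o(1))\,c_\tau^{-3/2}\sqrt x .
\]
So $\tilde\nu(dE)=\nu(dE)/E$ is a finite measure, and $\int\tilde\nu(dE)/(E+x)\sim c_\tau^{-3/2}x^{-1/2}$ as $x\to0$. By Karamata's Tauberian theorem for Stieltjes transforms \cite[Section 1.7]{bgt}, this is equivalent to $\tilde\nu[0,E]\sim\frac2\pi c_\tau^{-3/2}\sqrt E$. Integration by parts gives $\nu[0,E]\sim\frac2{3\pi}(E/c_\tau)^{3/2}$.
\end{proof}

\end{document}
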